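\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Tal}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Inf}{Inf}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Talagrand inequality for Lebesgue covers]{Talagrand inequality for Lebesgue covers and application to graph properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $n\geq k\geq1$ and a product probability measure on $[0,1]^n$. The influence of $k$ coordinates on a closed set is the measure of its projection along them. Consider a finite closed cover of the cube in which no point lies in more than $k+1$ sets. We prove that one of the sets satisfies a Talagrand inequality of order $k$, with one logarithm for each of the $k$ coordinates and a constant depending only on $k$. In particular, some $k$ coordinates have influence at least $c_k(\log n/n)^k$ on this set. The same holds for a connected component of a fiber of any continuous map to any metric space of dimension at most $k$. If the coordinates are identically distributed weights on the edges of the complete graph with $m$ vertices, and every set is invariant under relabelling, then one set has total influence of order $k$ at least $c_k(\log m)^{2k}$. This carries the exponent of the Friedgut--Kalai conjecture to every order. For fixed $k$ and Lebesgue measure, both rates are optimal. The proof combines noise sensitivity, subcritical percolation and a parametrized Lefschetz theorem.
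\end{abstract}
\maketitle

\section{Introduction}

A basic principle of Boolean analysis is that a balanced function of many independent variables cannot depend very weakly on each of them. Let $h$ be a measurable $\{0,1\}$-valued function on a product of $n$ standard probability spaces. Denote by $J_i(h)$ the probability that $h$ is not almost surely constant once all the coordinates except the $i$-th have been drawn. The following results are due to \cite{KKL,BKKKL} and \cite{Tal} respectively (see also \cite{Kel,Odo}).

\begin{thm}[Bourgain--Kahn--Kalai--Katznelson--Linial; Talagrand]\label{thm.classical}
For $n\geq2$ we have $\max_iJ_i(h)\geq c\Var(h)\frac{\log n}{n}$. On the discrete cube with the uniform measure,
\begin{equation}\label{eq.talagrand}
\sum_{i=1}^n\frac{J_i(h)}{1+\log(1/J_i(h))}\geq c\Var(h).
\end{equation}
Here $c>0$ is an absolute constant.
\end{thm}

Tanguy \cite{Tan} extended Talagrand's inequality to second derivatives and found the rate $(\log n/n)^2$ for pairs of coordinates. His results were completed, and carried to every order, by Oleszkiewicz \cite{Ole}, Przyby\l owski \cite{Prz} and Han and Li \cite{HL}. Our starting point is a pair of questions from the end of \cite{Tan}. One asks for a geometric interpretation of influences of order two. The other concerns their relation with the conjecture of Friedgut and Kalai \cite{FK}, according to which the logarithmic gain is squared for graph properties.

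Theorem \ref{thm.classical} is a statement about boundaries, which have codimension one. We take the view that order $k$ should correspond to codimension $k$. Throughout, $\Omega=[0,1]^n$ carries a product $\mu=\mu_1\otimes\cdots\otimes\mu_n$ of Borel probability measures, $[n]=\{1,\ldots,n\}$, and $1\leq k\leq n$.

\begin{defn}
For a closed set $Z\subset\Omega$ and $S\subset[n]$, let $Z^S$ be the set of points which can be moved into $Z$ by changing only the coordinates in $S$. The influence of $S$ on $Z$ is $I_S(Z)=\mu(Z^S)$. Set
\[
I^{(k)}(Z)=\sum_{|S|=k}I_S(Z),\qquad \delta_i(Z)=\sum_{|S|=k,\ S\ni i}I_S(Z),
\]
and, omitting the terms with $I_S(Z)=0$,
\[
\Tal_k(Z)=\sum_{|S|=k}\frac{I_S(Z)}{\prod_{i\in S}\big(1+\log^+(1/\delta_i(Z))\big)}.
\]
\end{defn}

\begin{rem}
For Lebesgue measure, $I_S(Z)$ is the volume of a coordinate projection of $Z$. If $\mu$ is uniform on $\{0,1\}^n$ and $Z$ is the level set at $1/2$ of the multilinear extension of a Boolean function $h$, then $\Tal_1(Z)$ is the left-hand side of \eqref{eq.talagrand}.
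\end{rem}

The role of the variance is played by the hypothesis of Lebesgue's covering theorem.

\begin{defn}
A Lebesgue cover of order $k$ is a finite family of closed sets with union $\Omega$ such that no point belongs to more than $k+1$ of them.
\end{defn}

Our main result is the following.

\begin{thm}\label{thm.main}
For every $k\geq1$ there is $c_k>0$ with the following property. For every $n\geq k$ and every product probability measure on $[0,1]^n$, every Lebesgue cover of order $k$ has a member $Z$ such that
\begin{equation}\label{eq.main}
\Tal_k(Z)\geq c_k.
\end{equation}
Likewise, if $F$ is a continuous map from $[0,1]^n$ to a metric space of covering dimension at most $k$, then some connected component $Z$ of some fiber of $F$ satisfies \eqref{eq.main}.
\end{thm}

\begin{rem}
The constant depends neither on the number of sets nor on the target of $F$. For Lebesgue measure, the fibers of the projection on the first $k$ coordinates have $\Tal_k=1$, and those of the projection on $k+1$ coordinates have $\Tal_k=0$. So the restriction on the order cannot be relaxed.
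\end{rem}

\begin{cor}\label{cor.kkl}
A closed set satisfying \eqref{eq.main} has the following properties, with $c,C>0$ depending only on $k$.
\begin{enumerate}[(i)]
\item $\max_{|S|=k}I_S(Z)\geq c(\log n/n)^k$.
\item $\max_{|S|=k}I_S(Z)\geq\exp\big(-CI^{(k)}(Z)\big)$.
\item If $\mu_1=\cdots=\mu_n$ and $Z$ is invariant under a transitive group of permutations of the coordinates, then $I^{(k)}(Z)\geq c(\log n)^k$.
\end{enumerate}
\end{cor}

For example, cut the cube into $q^n$ equal closed cells and color them with $k+1$ colors. The monochromatic connected components form a Lebesgue cover of order $k$. Hence one of them has a projection along $k$ axes with at least $c(\log n/n)^kq^{n-k}$ cells.

We turn to graphs. Let $d\geq2$ and $n=\binom md$, and index the coordinates by the $d$-element subsets of a set of $m$ vertices. Call a subset of $\Omega$ a \emph{property} if it is invariant under all the permutations of the vertices. At first order, the squared logarithm predicted for $d=2$ was approached in \cite{BK,KKLMS}, and a proof of the Friedgut--Kalai conjecture is given in the recent preprint \cite{OAI}. We obtain the exponent at every order.

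\begin{thm}\label{thm.graph}
Let $k\geq1$, $d\geq2$, $n=\binom md\geq k$ and $\mu_1=\cdots=\mu_n$. Every Lebesgue cover of order $k$ by properties has a member $Z$ such that
\begin{equation}\label{eq.graph}
I^{(k)}(Z)\geq c_{k,d}(\log m)^{kd/(d-1)},
\end{equation}
where $c_{k,d}>0$ depends only on $k$ and $d$. The same holds for some fiber of any continuous map, invariant under the permutations of the vertices, to a metric space of covering dimension at most $k$.
\end{thm}

\begin{prop}\label{prop.sharp}
Fix $k$ and $d$, and let $\mu$ be Lebesgue measure. For all large $n$ there is a Lebesgue cover of order $k$ whose members all satisfy $\max_{|S|=k}I_S\leq C_k(\log n/n)^k$. For all large $m$ there is a Lebesgue cover of order $k$ by properties which all satisfy $I^{(k)}\leq C_{k,d}(\log m)^{kd/(d-1)}$.
\end{prop}

On the geometric side, the closest earlier results are waist inequalities. For maps to $\R^k$, Gromov \cite{Gro} bounds from below the number of $k$-faces met by some fiber, and Klartag \cite{Kla} finds a fiber of Minkowski content at least one in the unit cube. For maps to $k$-dimensional polyhedra and for colorings of grids, lower bounds on the size of a fiber or of a component are proved in \cite[Theorem 7.1]{AHK} and \cite{Kar}, with constants depending on $n$. These results contain no logarithmic gain. The higher order inequalities of \cite{Tan,Ole,Prz,HL} concern mixed derivatives of a single function, which are different quantities (see section \ref{five}).

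The idea of the proof is to draw a random $(k+1)$-dimensional surface in the cube, along which the $i$-th coordinate is refreshed at rate about $1/\log(1/\delta_i)$. A fiber with small $\Tal_k$ leaves a sparse trace on this surface. We record the trace only through homological degrees. By homotopy invariance, the record has small influences \emph{of order one}. It is therefore noise sensitive, and does not percolate. A fixed point argument shows that this cannot happen for all the fibers.

Section \ref{two} gathers the analytic and topological tools. Theorem \ref{thm.main} and Corollary \ref{cor.kkl} are proved in section \ref{three}. Section \ref{four} treats graph properties and optimality, and section \ref{five} contains a comparison and some questions.

\section{Framework and tools}\label{two}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $k$, whose values may vary. We put $N=k+1$ and use the supremum norm $|\cdot|$ on $\R^N$. For a vector $r$ and $R\subset[n]$ we write $r^R=\prod_{i\in R}r_i$.

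\subsection{Influences and weights}

Let $Z_t$ be the closed Euclidean $t$-neighborhood of $Z$ in $\Omega$. As $t\downarrow0$, the compact sets $(Z_t)^S$ decrease to $Z^S$, so $I_S(Z_t)\to I_S(Z)$. Hence $I_S$ is upper semicontinuous for the Hausdorff distance, and $y\mapsto I_S(F^{-1}(y))$ is upper semicontinuous when $F$ is continuous. The same holds for $\Tal_k$ and $I^{(k)}$, which are continuous nondecreasing functions of the $I_S$.

\begin{lem}\label{lem.nerve}
Let $\Phi$ be $\Tal_k$ or $I^{(k)}$. Suppose that $\Phi<a$ for all the members of a Lebesgue cover of order $k$. Then there is a continuous map $F$ from $\Omega$ to a finite simplicial complex of dimension at most $k$ such that $\Phi<a$ for all its fibers. It is invariant under every permutation of the coordinates which preserves each member.
\end{lem}

\begin{proof}
For small $t$, the neighborhoods $Z_t$ of the members still form a cover of order $k$ and satisfy $\Phi<a$. Normalize the functions $(t-\mathrm{dist}(x,Z))^+$ so that their sum is one. They define a map to the $k$-skeleton of a simplex, and each fiber lies in some $Z_t$.
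\end{proof}

From now on $Y$ is a finite simplicial complex of dimension at most $k$. For a closed set $Z$ and $r\in[2,\infty)^n$, put
\[
w(Z,r)=\sum_{|R|\leq k}\frac{I_R(Z)}{r^R},\qquad w_i(Z,r)=\sum_{|R|\leq k,\ R\ni i}\frac{I_R(Z)}{r^R}.
\]
Note that $\sum_iw_i\leq kw$.

\begin{lem}\label{lem.weights}
For every $\varepsilon\in(0,1)$ there is $c(k,\varepsilon)>0$ with the following property. Let $F:\Omega\to Y$ be continuous, with $\Tal_k<c(k,\varepsilon)$ for all its fibers. Then there is a continuous map $r:Y\to[2,\infty)^n$ such that, for every $y$, the fiber $Z=F^{-1}(y)$ and $r=r(y)$ satisfy
\begin{equation}\label{eq.admissible}
w(Z,r)<\varepsilon,\qquad e^{r_i}w_i(Z,r)<2^{k+3}\quad(i\in[n]).
\end{equation}
\end{lem}

\begin{proof}
First fix a fiber $Z$. Take $r_i=2+\log^+(1/\delta_i)$ if $\delta_i>0$, and $r_i=2$ otherwise. Influences increase with the set of coordinates, and a $k$-set has $2^k$ subsets, so
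\begin{equation}\label{eq.lower}
\sum_{|R|\leq k,\ R\ni i}I_R\leq2^k\delta_i.
\end{equation}
Let $\Lambda_j=\sum_{|R|=j}I_R/r^R$, so that $\Lambda_k\leq\Tal_k(Z)$. Suppose that $j<k$ and $\Lambda_j>0$. Every $j$-set misses an element of $[k]$. Hence for some $i\in[k]$ the sum $x$ of the terms of $\Lambda_j$ with $i\notin R$ is at least $\Lambda_j/k$. Since $I_R\leq I_{R\cup\{i\}}$, we have $x\leq2^k\delta_i$ by \eqref{eq.lower}, and
\[
\Lambda_{j+1}\geq\frac{x}{r_i}\geq\frac{x}{2+\log^+(2^k/x)}.
\]
The right-hand side is a positive increasing function of $x$. By downward induction on $j$, we get $w=\sum_{j\leq k}\Lambda_j<\varepsilon$ as soon as $\Tal_k(Z)$ is small enough in terms of $k$ and $\varepsilon$. Then $w_i\leq\min(1,2^k\delta_i)$, so $e^{r_i}w_i\leq2^ke^2<2^{k+3}$.

By upper semicontinuity, a vector which satisfies \eqref{eq.admissible} for one fiber does so for the nearby fibers. Moreover, the left-hand sides in \eqref{eq.admissible} are convex functions of $(\log r_1,\ldots,\log r_n)$. We may therefore average the logarithms of finitely many such vectors with a partition of unity on $Y$.
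\end{proof}

\subsection{Noise stability}

Let $h=\sum_{T\subset[n]}h_T$ be the Hoeffding decomposition of a square integrable function on a product space \cite[Chapter 8]{Odo}. For $\rho\in[0,1]^n$ put
\[
\Stab_\rho(h)=\sum_{T\neq\emptyset}\rho^T\|h_T\|_2^2.
\]
This is $\Cov(h(x),h(x'))$, where independently for each $i$ the coordinate $x'_i$ equals $x_i$ with probability $\rho_i$ and is resampled otherwise.

Suppose that $(W_i,W'_i)$, $i\in[n]$, are independent pairs, and that the maximal correlation between $W_i$ and $W'_i$ is at most $\rho_i$. Conditional expectation is a tensor product of operators which preserve constants and means, and have norm at most $\rho_i$ on centered functions (cf.\ \cite[Section 2]{Mos}). Hence
\begin{equation}\label{eq.tensor}
|\Cov(h(W),h'(W'))|\leq\sum_{T\neq\emptyset}\rho^T\|h_T\|_2\|h'_T\|_2\leq\sqrt{\Stab_\rho(h)\Stab_\rho(h')}.
\end{equation}

The next lemma is a weighted relative of the theorem of Benjamini, Kalai and Schramm \cite{BKS}. The rearrangement and the use of binary digits come from \cite{BKKKL,Fri}.

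\begin{lem}\label{lem.bks}
Let $h$ be a measurable $\{0,1\}$-valued function on a product of $n$ standard probability spaces. Let $A\geq1$ and $r_i\geq1$ satisfy $J_i(h)\leq Ae^{-r_i/2}$ for all $i$, and put $K=\sum_iJ_i(h)/r_i$. Let $\tau\geq1$, and define
\begin{equation}\label{eq.rho}
\rho_i=e^{-\tau/r_i}\ \text{ if }r_i\geq\tau,\qquad\rho_i=0\ \text{ otherwise}.
\end{equation}
Then $\Stab_\rho(h)\leq C\sqrt A\,Ke^{-c\sqrt\tau}$, with absolute constants $C,c>0$.
\end{lem}

\begin{proof}
Each factor is an image of $[0,1]$ with Lebesgue measure, so we may assume that it is this space.

\emph{Rearrangement.} Fix $i$ and let $h^*$ be the indicator of $\{x_i>1-\int h\,dx_i\}$. It has the same mean and the same $J_i$ as $h$. For $j\neq i$, freeze the coordinates other than $i,j$. Let $a_0$ and $a_1$ be the measures of the sets of $x_i$ for which $h$, as a function of $x_j$, is almost everywhere $0$ and $1$ respectively. Then $a_1\leq\int h\,dx_i\leq1-a_0$ for almost every $x_j$. So $h^*$ is almost everywhere constant in $x_j$ when $x_i<a_0$ or $x_i>1-a_1$, and $J_j(h^*)\leq J_j(h)$.

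Given all the other coordinates of $x$ and $x'$, the expectation of $h(x)h(x')$ is $\rho_i|G\cap G'|+(1-\rho_i)|G||G'|$, where $G,G'$ are two sections of $\{h=1\}$. The rearrangement makes them nested, so it does not decrease $\Stab_\rho$. It also preserves monotonicity in the other coordinates. We may thus assume that $h$ is nondecreasing in every coordinate.

\emph{Digits.} Regard $h$ as a function of the binary digits $b=(i,l)$, $l\geq1$, of the $x_i$, and write $r_b=r_i$. Let $\Inf_b$ be the probability that flipping $b$ changes $h$. By monotonicity $\Inf_{(i,l)}\leq2^{1-l}J_i(h)$, so $\sum_b\Inf_b/r_b\leq2K$. The Walsh coefficients satisfy $\sum_{E\ni b}\hat h(E)^2=\Inf_b/4$, and
\[
\Stab_\rho(h)=\sum_{E\neq\emptyset}\rho^{T(E)}\hat h(E)^2,
\]
where $T(E)$ is the set of coordinates having a digit in $E$. Only sets with $r_b\geq\tau$ for all $b\in E$ contribute. Put $\|E\|=\sum_{b\in E}1/r_b$. We divide these sets into three classes.

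First suppose that $\|E\|\leq1/8$. If $b\in E$ maximizes $r_b$, then $|E|\leq r_b/8$. The hypercontractive inequality from $L^{4/3}$ to $L^2$ \cite[Chapter 9]{Odo}, applied to the derivative along $b$, gives
\[
\sum_{E\ni b,\ |E|\leq r_b/8}\hat h(E)^2\leq3^{r_b/8}\Inf_b^{3/2}\leq\sqrt A\,e^{-r_b/10}\Inf_b.
\]
Summing over the $b$ with $r_b\geq\tau$, this class contributes at most $C\sqrt A\,Ke^{-\tau/20}$.

Next consider the sets for which the digits with $l>\sqrt\tau$ contribute more than $1/16$ to $\|E\|$. By Markov's inequality, the sum of their $\hat h(E)^2$ is at most
\[
4\sum_i\sum_{l>\sqrt\tau}\frac{\Inf_{(i,l)}}{r_i}\leq16K2^{-\sqrt\tau}.
\]

For the remaining sets, $\|E\|>1/8$ and the digits with $l\leq\sqrt\tau$ contribute at least $1/16$. Thus $\sum_{i\in T(E)}1/r_i\geq1/(16\sqrt\tau)$ and $\rho^{T(E)}\leq e^{-\sqrt\tau/16}$. The sum of their $\hat h(E)^2$ is at most $4K$, again by Markov's inequality.
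\end{proof}

\subsection{A percolation criterion}

Homology is taken with coefficients in $\mathbb F_2$; see \cite{Hat,Mun} for the classical facts used below. Tile $\R^N$ by the closed unit cubes with integer vertices, and let $\Theta:Y\times\R^N\to Y$ be continuous.

\begin{defn}
A unit cube $Q$ is vacant for $(y,y')\in Y^2$ if $\Theta(y,\cdot)$ omits the value $y'$ on the $(k-1)$-skeleton of $Q$, and its restriction to each $k$-face of $Q$ represents zero in $H_k(Y,Y\setminus\{y'\})$. For a compact set $U\subset Y$, the cube is $U$-occupied if it fails to be vacant for some pair in $U^2$.
\end{defn}

Vacancy is an open condition on $(\Theta,y,y')$. Indeed, singular chains have compact support, so a class which vanishes relative to $Y\setminus\{y'\}$ vanishes relative to the complement of a neighborhood of $y'$. Moreover, close maps into $Y$ are joined by short homotopies. In particular the events below are measurable.

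Let $O_U$ be the union of the $U$-occupied cubes. For $u\in\Z^N$ and an integer $L\geq1$, let $A_L^U(u)$ be the event that a path in $O_U$ joins $u+[-L,L]^N$ to the boundary of the box $B_L(u)=u+[-2L,2L]^N$. It depends only on the cubes contained in this box.

\begin{prop}\label{prop.perco}
Let $\gamma(L)\geq0$ tend to $0$ as $L\to\infty$. There is $\varepsilon_0>0$, depending only on $k$ and $\gamma$, such that no random continuous map $\Theta:Y\times\R^N\to Y$ has all the following properties.
\begin{enumerate}[(a)]
\item Each $\Theta(\cdot,u)$ is homotopic to a constant, and the law of $\Theta$ is invariant under translations by $\Z^N$. For some finite $D$, the restrictions of $\Theta$ to $Y\times B$ and $Y\times B'$ are independent whenever the boxes $B,B'$ are at distance at least $D$.
\item For every $y\in Y$, a unit cube is $\{y\}$-occupied with probability at most $\varepsilon_0$.
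\item For every $y\in Y$, every $L$ and $|u-u'|\geq20L$, the indicators of $A_L^{\{y\}}(u)$ and $A_L^{\{y\}}(u')$ have covariance at most $\gamma(L)$.
\end{enumerate}
\end{prop}

\begin{rem}
It is essential that $\varepsilon_0$ depends neither on $Y$ nor on $D$. The first step below is a standard renormalization (compare \cite{Gou}). The second is a chain-level version of Dold's fixed point transfer \cite{Dol}.
\end{rem}

\begin{proof}
Suppose that such a map exists.

\emph{Step 1: a realization with small clusters.} Put $\pi_L^U=\p(A_L^U(0))$ and $C_1=81^{2N}$. If $A_{20L}^U(0)$ occurs, then $A_L^U(u)$ and $A_L^U(u')$ occur for some $u,u'\in L\Z^N$ with $|u|=20L$ and $|u'|=40L$. Therefore
\begin{equation}\label{eq.renorm}
\pi_{20L}^{\{y\}}\leq C_1\big((\pi_L^{\{y\}})^2+\gamma(L)\big),\qquad\text{and}\qquad\pi_{20L}^U\leq C_1(\pi_L^U)^2\ \text{ if }L\geq D.
\end{equation}
Choose $L_0$ such that $\gamma(L)\leq1/(8C_1^2)$ for $L\geq L_0$, and let $\varepsilon_0=(4L_0)^{-N}/(4C_1)$. By (b) and induction, $\pi_L^{\{y\}}\leq1/(4C_1)$ at all the scales $L=20^jL_0$.

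Fix one such scale $L_1\geq D$. As a closed ball $U$ shrinks to its center $y$, the event $A_{L_1}^U(0)$ decreases to $A_{L_1}^{\{y\}}(0)$, because vacancy is open. So $\pi_{L_1}^U\leq1/(2C_1)$ for some ball $U$ around $y$. By \eqref{eq.renorm}, $\pi_L^U$ then tends to $0$ along our scales.

Take a finite family $\mathcal U$ of these balls whose interiors cover $Y$. For a large scale $L$, put $M=[-4L,4L]^N$. By a union bound, there is a realization in which none of the events $A_L^U(u)$, with $U\in\mathcal U$ and $u\in M\cap L\Z^N$, occurs. We fix it. For $U\in\mathcal U$, the component of $O_U$ containing a point of $M$ lies within distance $3L$ of that point.

\emph{Step 2: the chain of fixed points.} Subdivide $Y$ so that the closed star of each vertex $v$ lies in some $U(v)\in\mathcal U$, and order the vertices. Let $C(Y)$ and $C(M)$ be the cellular chain complexes. We construct a chain map $z:C(M)\to C(Y)$, preserving the augmentation, with the following property:
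\begin{itemize}
\item[$(*)$] if $v$ is a vertex of a simplex occurring in $z(e)$, then every unit cube containing the cell $e$ is $U(v)$-occupied.
\end{itemize}

Call carrier of a closed cell of $Y\times M$ the smallest subcomplex of $Y$ which contains its image under $\Theta$. By cellular approximation, applied cell by cell, $\Theta$ is homotopic on $Y\times M$ to a cellular map, through a homotopy which keeps each cell in its carrier. Let $\theta:C(Y)\otimes C(M)\to C(Y)$ be the induced chain map. Let $\sigma\mapsto\sum\sigma'\otimes\sigma''$ be the Alexander--Whitney diagonal of $Y$, where $\sigma'$ and $\sigma''$ are complementary front and back faces of $\sigma$. For a cell $e$ of $M$ define
\[
\Psi_e:C(Y)\to C(Y)\otimes C(Y),\qquad\Psi_e(\sigma)=\sum\theta(\sigma'\otimes e)\otimes\sigma''.
\]
Let $z(e)$ be the partial trace of $\Psi_e$ over the first factor, that is,
\[
z(e)=\sum_{\dim\sigma\geq\dim e}\big\langle\sigma,\theta(\sigma'\otimes e)\big\rangle\,\sigma''.
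\]
Here $\sigma''$ is the back face of dimension $\dim e$, and the bracket is the coefficient of $\sigma$. We have
\[
\Psi_{\partial e}=(\partial\otimes1)\Psi_e+(1\otimes\partial)\Psi_e+\Psi_e\partial.
\]
The first and last terms have the same partial trace, so $z(\partial e)=\partial z(e)$. If $e$ is a vertex, then by the Hopf trace formula the augmentation of $z(e)$ is the Lefschetz number of $\Theta(\cdot,e)$ modulo two. It equals $1$ by (a).

To check $(*)$, suppose that $v\in\sigma$, and that a unit cube containing $e$ is not $U(v)$-occupied. Both $\sigma'$ and the open star of $\sigma$ lie in $U(v)$. If $\dim e<k$, then $\Theta(\sigma'\times e)$ misses this open star. So $\sigma$ is not in the carrier, and its coefficient vanishes. If $\dim e=k$, then $\sigma'$ is a vertex and $\dim\sigma=k$. Let $y'$ be interior to $\sigma$. By the previous case, the homotopy omits $y'$ on $\sigma'\times\partial e$. The coefficient of $\sigma$ is thus the class of $\Theta(\sigma',\cdot)|_e$ in $H_k(Y,Y\setminus\{y'\})\cong\mathbb F_2$, which is zero. Finally $z(e)=0$ if $\dim e=N$, since $\dim Y\leq k$.

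\emph{Step 3: the contradiction.} Choose a point in each component of each $O_{U(v)}$. For a cell $e\subset O_{U(v)}$, let $p(v,e)$ be the point chosen in the component containing $e$. For the other cells put $p(v,e)=0$. Let $P_e$ be the chain map which sends an ordered simplex $[v_0,\ldots,v_j]$ of $Y$ to the affine singular simplex $[p(v_0,e),\ldots,p(v_j,e)]$ of $\R^N$. Define $\zeta(e)=P_ez(e)$.

If $e'$ is a face of $e$, then $(*)$ gives $p(v,e')=p(v,e)$ for all the vertices $v$ occurring in $z(e')$. Hence $\partial\zeta(e)=P_ez(\partial e)=\zeta(\partial e)$, and $\zeta$ is a chain map preserving the augmentation. By $(*)$ and Step 1, $\zeta(e)$ is supported in the convex set $e+[-3L,3L]^N$, which misses the origin when $e\subset\partial M$. By the acyclic carrier theorem, $\zeta(\partial M)$ is homologous to $\partial M$ in $\R^N\setminus\{0\}$, and so is not zero. But $\zeta(\partial M)=\partial\zeta(M)=0$, because $z$ vanishes in dimension $N$.
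\end{proof}

\section{Proof of Theorem \ref{thm.main}}\label{three}

\subsection{A random surface in the cube}

We use Matheron's dead leaves model (see \cite{BGR}). For each $i\in[n]$, independently, take a Poisson process on $\R^N\times(0,\infty)\times[0,1]$ whose intensity is the product of the two Lebesgue measures and $\mu_i$. Each point has a position, an arrival time and a label. Given $r_i\geq2$, its \emph{leaf} is the closed ball of radius $r_i$ around its position, for the supremum norm.

Let $\xi_i(u)$ be the label of the earliest leaf containing $u$. For fixed $u$, the vector $\xi(u)$ has law $\mu$. Given $\eta\in(0,1/10)$, let $X_i(u)$ be the average of $\xi_i$ over $u+[-\eta,\eta]^N$. We write $X(r,u)$ when the dependence on $r$ matters. On a bounded set of $(r,u)$ only finitely many points play a role, and the $\xi_i$ jump only on the boundaries of their leaves. Thus $X:[2,\infty)^n\times\R^N\to\Omega$ is almost surely continuous.

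\begin{lem}\label{lem.touch}
Fix $r$. If $Z\subset\Omega$ is closed and $e$ is a face of dimension $j\leq k$ of a unit cube, then
\[
\p\big(X(e)\cap Z\neq\emptyset\big)\leq C\sum_{|R|\leq j}\frac{I_R(Z)}{r^R}+Cn^2\eta.
\]
\end{lem}

\begin{proof}
Let $Q$ be the unit cube, and $Q^+$ the concentric cube of side $2$. Among the leaves of index $i$ which meet $Q^+$, let $\nu_i$ be the number which arrive before the first one containing $Q^+$. Then $\p(\nu_i\geq t)=q_i^t$, where
\[
q_i=1-\Big(\frac{r_i-1}{r_i+1}\Big)^N\leq\min\Big(\frac{2N}{r_i},\,1-3^{-N}\Big).
\]
So $\E\nu_i^p\leq C/r_i$ for $1\leq p\leq N$. Call \emph{walls of $i$} the hyperplanes containing a facet of one of these $\nu_i$ leaves. There are at most $2\nu_i$ of them in each direction, and away from them $\xi_i$ is locally constant on $Q^+$.

Say that there is a collision if a wall is within distance $2\eta$ of a parallel wall with another index, or of a parallel facet of $Q$. The successive leaves meeting $Q^+$ have independent uniform positions. The expected number of walls of $i$ in a given slab of width $4\eta$ is therefore at most $C\eta\sum_{t\geq0}q_i^t\leq C\eta$. By independence of the indices, a collision has probability at most $Cn^2\eta$.

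Suppose that there is no collision, and let $u\in e$. For each of the $j$ directions $a$ spanned by $e$, let $l_a$ be the smallest value of the $a$-th coordinate on $e$. Let $u^*_a$ be the largest position in $[l_a,u_a+\eta]$ of a wall orthogonal to this direction, and let $\iota(a)\in[n]$ be its index. If there is no such wall, put $u_a^*=l_a$ and $\iota(a)=0$. In the other directions put $u_a^*=u_a$.

Let $R$ be the set of nonzero values of $\iota$. For $i\notin R$, no wall of $i$ meets the box $\prod_a[u_a^*-2\eta,u_a+\eta]$. This box lies in $Q^+$ and contains both $u^*$ and $u+[-\eta,\eta]^N$. Hence $X_i(u)=\xi_i(u^*)$ for $i\notin R$, and $X(u)\in Z$ implies $\xi(u^*)\in Z^R$.

Now fix $\iota$. The possible points $u^*$ are determined by the Poisson processes with index in $R$. Their number is at most $\prod_{\iota(a)\neq0}2\nu_{\iota(a)}$, whose expectation is at most $C/r^R$. Membership in $Z^R$ depends only on the coordinates outside $R$. So, given these processes, each possible point satisfies $\xi(u^*)\in Z^R$ with probability $I_R(Z)$. Each $R$ comes from at most $(j+1)^j$ maps $\iota$, and the lemma follows.
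\end{proof}

\begin{lem}\label{lem.maxcorr}
Fix $r$. Let $L\geq3^N$, $|u-u'|\geq20L$ and $\tau=3^{-N}L$. The maximal correlation between the restrictions $W_i,W'_i$ of $X_i$ to $B_L(u)$ and $B_L(u')$ is at most the number $\rho_i$ of \eqref{eq.rho}.
\end{lem}

\begin{proof}
The restrictions depend only on the points with positions in the balls $V,V'$ of radius $r_i+3L$ around $u,u'$. If $r_i<7L$, these balls are disjoint and the restrictions are independent. This includes the case $r_i<\tau$.

Suppose that $r_i\geq7L$, and let $V_0$ be the ball of radius $r_i-3L$ around $u$. Let $G$ be the event that the earliest point with position in $V\cup V'$ lies in $V_0\setminus V'$. This last set contains a slab of width $8L$ and cross-section at least $r_i^{N-1}$, whereas $V\cup V'$ has volume at most $2(3r_i)^N$. Thus $\p(G)\geq4\tau/r_i$.

On $G$, the function $W_i$ is constant and equal to the label of that point. Given this point, the process above $V'$ is a Poisson process shifted in time. So, conditionally on $G$, $W'_i$ has its original law and is independent of $W_i$. If $f(W_i)$ and $g(W'_i)$ are centered with variance one, it follows that
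\[
2-2\,\E f(W_i)g(W'_i)\geq\p(G)\,\E\big[(f(W_i)-g(W'_i))^2\,\big|\,G\big]\geq\p(G).
\]
The maximal correlation is therefore at most $1-2\tau/r_i\leq e^{-\tau/r_i}$.
\end{proof}

\subsection{From order $k$ to order one}

Given continuous maps $F:\Omega\to Y$ and $r:Y\to[2,\infty)^n$, define
\begin{equation}\label{eq.theta}
\Theta(y,u)=F\big(X(r(y),u)\big).
\end{equation}
Since $\Omega$ is contractible and $r$ is bounded, $\Theta$ satisfies (a) of Proposition \ref{prop.perco}. The next lemma is the reason for defining occupation through homology.

\begin{lem}\label{lem.pivotal}
Fix $y$, and put $Z=F^{-1}(y)$ and $r=r(y)$. A unit cube is $\{y\}$-occupied with probability at most $C(w(Z,r)+n^2\eta)$. Let $h$ be the indicator of $A_L^{\{y\}}(u)$, regarded as a function of the $n$ independent restrictions $W_i=X_i|_{B_L(u)}$. Then
\[
J_i(h)\leq CL^N\big(r_iw_i(Z,r)+n^2\eta\big).
\]
\end{lem}

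\begin{proof}
A cube can be occupied only if the image under $X$ of one of its $k$-faces meets $Z$. The first assertion thus follows from Lemma \ref{lem.touch}.

Suppose that $X(e)$ misses $Z^{\{i\}}$ for every $(k-1)$-face $e$ in $B_L(u)$. This condition does not involve $W_i$. Replace $W_i$ by any continuous function with values in $[0,1]$. During the linear homotopy between the two choices, the images of these faces stay outside $Z$. So the homology class of each $k$-face is unchanged, and so is $h$. Apply Lemma \ref{lem.touch} to $Z^{\{i\}}$ and to each of the at most $CL^N$ faces $e$. It remains to note that
\[
\sum_{|R|\leq k-1}\frac{I_R(Z^{\{i\}})}{r^R}=\sum_{|R|\leq k-1}\frac{I_{R\cup\{i\}}(Z)}{r^R}\leq2r_iw_i(Z,r).\qedhere
\]
\end{proof}

\subsection{End of the proof}

Let $\varepsilon\in(0,1)$ be a number to be chosen in terms of $k$. Suppose that all the members of a Lebesgue cover of order $k$ have $\Tal_k<c(k,\varepsilon)$. Lemmas \ref{lem.nerve} and \ref{lem.weights} provide maps $F$ and $r$ satisfying \eqref{eq.admissible}. Let $\bar r=\max_{i,y}r_i(y)$, take $\eta$ with $n^3\eta\leq\varepsilon e^{-\bar r}$, and define $\Theta$ by \eqref{eq.theta}.

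By Lemma \ref{lem.pivotal}, a unit cube is $\{y\}$-occupied with probability at most $C\varepsilon$. Since $te^{-t}\leq e^{-t/2}$ for $t\geq0$, the same lemma gives
\[
J_i(h)\leq CL^Ne^{-r_i/2},\qquad\sum_i\frac{J_i(h)}{r_i}\leq CL^N.
\]
Combining Lemma \ref{lem.maxcorr}, inequality \eqref{eq.tensor} and Lemma \ref{lem.bks}, we obtain (c) of Proposition \ref{prop.perco} with
\[
\gamma(L)=CL^{2N}e^{-c\sqrt L}.
\]
The values $L<3^N$ are covered by enlarging $C$. This function depends only on $k$, and in particular not on $\varepsilon$. Choosing $\varepsilon$ with $C\varepsilon\leq\varepsilon_0(k,\gamma)$ contradicts the proposition. This proves \eqref{eq.main} for covers, with $c_k=c(k,\varepsilon)$.

Now let $F$ be a continuous map to a metric space of covering dimension at most $k$. For each $j$, cover $F(\Omega)$ by relatively open sets of diameter at most $1/j$, with no point in more than $k+1$ of them. The connected components of their preimages form an open cover of $\Omega$ with the same bound on the multiplicity. Extract a finite subcover and shrink it to a closed cover. By the first part, the closure $Z_j$ of one of the components has $\Tal_k(Z_j)\geq c_k$. A Hausdorff limit of a subsequence of the $Z_j$ is connected and lies in a fiber. By upper semicontinuity it satisfies \eqref{eq.main}, and so does the component of the fiber which contains it. \qed

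\subsection{Proof of Corollary \ref{cor.kkl}}

Write $I=I^{(k)}(Z)$ and $I_*=\max_{|S|=k}I_S(Z)$. If $\delta_i\leq n^{-1/2}$ for all $i$, then \eqref{eq.main} gives $I\geq c_k(\frac12\log n)^k$, and (i) and (iii) follow. Otherwise $n^{k-1}I_*\geq\max_i\delta_i>n^{-1/2}$, which implies (i). Under the assumptions of (iii) all the $\delta_i$ equal $kI/n$, so in this case $I>\sqrt n/k$, which implies (iii).

For (ii), put $t=2I/c_k$ and $H=\{i:\delta_i>e^{-t}\}$. Then $|H|\leq kIe^t$. The sets $S\not\subset H$ contribute at most $I/t=c_k/2$ to $\Tal_k(Z)$. Hence $(kIe^t)^kI_*\geq c_k/2$. Since $I\geq c_k$, this gives (ii). \qed

\section{Extension to graph properties}\label{four}

In this section $n=\binom md$, the coordinates are called edges, and the constants may also depend on $d$. For bounded $m$, Theorem \ref{thm.graph} follows from Theorem \ref{thm.main}, because $I^{(k)}\geq\Tal_k$. We therefore assume that $m$ is large, and put
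\[
b=\lfloor\sqrt m\rfloor,\qquad\ell=\log b,\qquad\lambda=\ell^{d/(d-1)}.
\]

\subsection{Noise stability under symmetry}

The following estimate is of order one. It belongs to the circle of ideas of \cite{BK,KKLMS,OAI}, and we claim no novelty for it or for the restriction to a block of vertices in its proof. We give the details because we need arbitrary alphabets and functions which are not monotone.

\begin{lem}\label{lem.sym}
Let $h$ be a measurable $\{0,1\}$-valued function of independent, identically distributed variables indexed by the edges, with values in a standard probability space. Suppose that $h$ is invariant under the permutations of the vertices, and put $J=\sum_iJ_i(h)$. For $\tau\geq1$,
\[
\sum_{T\neq\emptyset}e^{-\tau|T|/\lambda}\|h_T\|_2^2\leq C\Big(1+\frac J\lambda\Big)e^{-c\tau^{1/8}}.
\]
\end{lem}

\begin{proof}
For a set of edges $T$, let $\nu_D(T)$ be the number of vertices whose degree in $T$ lies in $[1,D]$. We first show that, for $1\leq D\leq\ell$,
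\begin{equation}\label{eq.lowdegree}
\sum_{|T|\leq\lambda}\nu_D(T)\|h_T\|_2^2\leq C\,\frac J\ell\,e^{-c\sqrt{\ell/D}}.
\end{equation}
Choose a uniformly random set $V$ of $b$ vertices. Let $E_V$ be the set of edges meeting $V$, and freeze the other variables at random. Call the restricted function $g$, and put $J_g=\sum_iJ_i(g)$. Then $\E J_g\leq dbJ/m$. The function $g$ is invariant under the permutations of $V$, whose orbits in $E_V$ have at least $b$ elements. So $J_i(g)\leq J_g/b$.

If $J_g\leq\sqrt b$, then $J_i(g)\leq e^{-\ell/2}$. Lemma \ref{lem.bks}, with $r_i=\ell$, $A=1$ and $\ell/D$ in place of $\tau$, gives
\[
\sum_{1\leq|T|\leq D}\|g_T\|_2^2\leq C\,\frac{J_g}{\ell}\,e^{-c\sqrt{\ell/D}}.
\]
If $J_g>\sqrt b$, the same bound holds because the left-hand side is at most $1\leq J_ge^{-\ell/2}$. Averaged over the frozen variables, the left-hand side becomes the sum of the $\|h_T\|_2^2$ with $1\leq|T\cap E_V|\leq D$. A set $T$ with $|T|\leq\lambda$ spans at most $d\lambda$ vertices. The probability that $V$ contains a prescribed one of them and no other is at least $b/(2m)$. Taking expectations yields \eqref{eq.lowdegree}.

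A nonempty $T$ spans at least $|T|^{1/d}$ vertices, and at least half of them have degree at most $2d|T|^{1-1/d}$. Let $s\geq4d^2$ and $D=2d\ell/\sqrt s$. If $\lambda/(2s)<|T|\leq\lambda/s$, then $1\leq2d|T|^{1-1/d}\leq D\leq\ell$ and $\nu_D(T)\geq\lambda^{1/d}/(4s)$. Since $\ell\lambda^{1/d}=\lambda$, it follows from \eqref{eq.lowdegree} that these sets have total weight at most $Cs(J/\lambda)e^{-cs^{1/4}}$. Summing over $s,2s,4s,\ldots$, we obtain
\[
\sum_{0<|T|\leq\lambda/s}\|h_T\|_2^2\leq C\,\frac J\lambda\,e^{-cs^{1/4}}.
\]
If $\tau\geq16d^4$, take $s=\sqrt\tau$, and note that the larger sets contribute at most $e^{-\sqrt\tau}$ to the sum in the lemma. For smaller $\tau$, bound that sum by one.
\end{proof}

\subsection{Proof of Theorem \ref{thm.graph}}

Suppose that all the members have $I^{(k)}<\varepsilon\lambda^k$, with $\varepsilon<1$. By Lemma \ref{lem.nerve}, the same is true of the fibers $Z$ of an invariant map $F:\Omega\to Y$. Take $r_i(y)=\lambda$ for all $i$ and $y$. Since influences increase with the set of coordinates, for $j<k$ we have
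\[
\sum_{|R|=j}I_R(Z)\leq\frac{j+1}{n-j}\sum_{|R|=j+1}I_R(Z)\leq\frac1\lambda\sum_{|R|=j+1}I_R(Z).
\]
Thus $w(Z,r)\leq(k+1)\varepsilon$. Choose $\eta$ with $n^3\eta\leq\varepsilon$, and define $\Theta$ by \eqref{eq.theta}.

By Lemma \ref{lem.pivotal}, a unit cube is $\{y\}$-occupied with probability at most $C\varepsilon$, and $\sum_iJ_i(h)\leq CL^N\lambda$. The $W_i$ are identically distributed. The function $h$ depends on them only through $F\circ X$, so it is invariant. Lemma \ref{lem.maxcorr}, inequality \eqref{eq.tensor} and Lemma \ref{lem.sym} then give (c) of Proposition \ref{prop.perco} with $\gamma(L)=CL^Ne^{-cL^{1/8}}$. This is a contradiction when $\varepsilon$ is small in terms of $k$ and $d$.

For an invariant map, apply the result to the preimages of finer and finer closed covers of order $k$ of its image. A Hausdorff limit of members satisfying \eqref{eq.graph} lies in a fiber, and upper semicontinuity concludes the proof. \qed

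\subsection{Proof of Proposition \ref{prop.sharp}}

The examples are vector-valued forms of the Tribes function of Ben-Or and Linial \cite{BL}. Let $\mathcal K$ be a family of $t$-element subsets of $[n]$, with $t>k$. For $a\in[k]$, let $\phi_a$ be the distance to the complement in $\R$ of the interval $\Delta_a=(\frac{a-1}k,\frac ak)$. Define $F:\Omega\to\R^k$ by
\[
F_a(x)=\max_{K\in\mathcal K}\ \min_{i\in K}\phi_a(x_i).
\]
We say that $K$ lies in a set if $x_i$ belongs to this set for all $i\in K$. We claim that
\begin{equation}\label{eq.example}
I^{(k)}\big(F^{-1}(p)\big)\leq\big(t\,|\mathcal K|^{1/t}\big)^k\qquad\text{if }p_1,\ldots,p_k>0.
\end{equation}

Let $G_a=\{\phi_a>p_a\}$, and let $g$ be the smallest length of these intervals. Almost surely, $\phi_a(x_i)\neq p_a$ for all $a$ and $i$. Suppose that $x$ can be moved into $F^{-1}(p)$ by changing the coordinates of a $k$-set $S$. Each value $p_a$ is then attained at a coordinate $i_a\in S$. As the $\Delta_a$ are disjoint, $S=\{i_1,\ldots,i_k\}$. Moreover, the following holds for each $a$:
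\begin{itemize}
\item some $K\in\mathcal K$ has $K\cap S=\{i_a\}$, and $K\setminus\{i_a\}$ lies in $G_a$;
\item no $K\in\mathcal K$ disjoint from $S$ lies in $G_a$.
\end{itemize}
This event depends only on the coordinates outside $S$, and it is empty if $g=0$. Given it, we have $x_{i_a}\in G_a$ for all $a$ with probability at least $g^k$. In that case, for each $a$, some $K$ lies in $G_a$ and every such $K$ contains $i_a$. For a given $x$, this happens for at most $t^k$ tuples $(i_1,\ldots,i_k)$. It happens for none unless some $K$ lies in the shortest $G_a$. Hence
\[
g^kI^{(k)}\big(F^{-1}(p)\big)\leq t^k\min(1,|\mathcal K|g^t)\leq t^k(|\mathcal K|g^t)^{k/t},
\]
which proves \eqref{eq.example}. If instead $p_a=0$ for some $a$, then $I_S(F^{-1}(p))$ is at most the probability $\beta$ that no $K$ disjoint from $S$ lies in $\Delta_a$.

For the first assertion, take $t=\lfloor\log n/(2\log2k)\rfloor$, and let $\mathcal K$ consist of $\lfloor n/t\rfloor$ disjoint sets. Then $|\mathcal K|^{1/t}\leq C$ and $\beta\leq\exp(-(|\mathcal K|-k)/\sqrt n)\leq n^{-k}$ for large $n$. When all the $p_a$ are positive, $I_S$ vanishes unless $S$ meets $k$ different members of $\mathcal K$. There are at least $cn^k$ such $S$, and by symmetry they have the same influence. So all the fibers satisfy $I_S\leq C(\log n/n)^k$.

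For the second assertion, let $\mathcal K$ consist of the edge sets of all the cliques with $s=\lfloor(\log m/(2\log2k))^{1/(d-1)}\rfloor$ vertices. Then $F$ is invariant, $t=\binom sd$ is of order $(\log m)^{d/(d-1)}$, and $|\mathcal K|^{1/t}\leq m^{s/t}\leq C$. To bound $\beta$, split the vertices not covered by $S$ into $s$ groups of at least $m/(2s)$ elements. Build a clique lying in $\Delta_a$ greedily, with one vertex from each group. At each step the candidates succeed independently, with probability at least $k^{-s^{d-1}}\geq m^{-1/2}$. So $\beta\leq s\exp(-\sqrt m/(2s))\leq n^{-k}$ for large $m$. All the fibers therefore satisfy $I^{(k)}\leq C(\log m)^{kd/(d-1)}$.

In both cases, pull back by $F$ a fine closed cover of order $k$ of $[0,1]^k$. By upper semicontinuity and compactness, its members satisfy the same bounds up to a factor two. \qed

\section{Further comments and remarks}\label{five}

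\subsection{Comparison with mixed derivatives}

Influences defined by mixed derivatives can be lowered one order at a time. This gives a short proof of a version of the results of \cite{Tan,Ole,Prz} for arbitrary finite alphabets and groups, in which distances are measured by the probability of disagreement.

Let $\Sigma$ be a finite probability space with a base point, $\Gamma$ an abelian group, and $f:\Sigma^n\to\Gamma$. Let $D_if$ be $f$ minus its value when the $i$-th coordinate is set to the base point, and let $D_S=\prod_{i\in S}D_i$. Denote by $J_S(f)$ the probability that $D_Sf$ is not identically zero once the coordinates outside $S$ have been drawn.

\begin{prop}
Let $n\geq2k$. Suppose that $f$ differs with probability at least $\varepsilon$ from every sum of functions of fewer than $k$ variables. Then $J_S(f)\geq c\,\varepsilon(\log n/n)^k$ for some $S$ with $|S|=k$.
\end{prop}

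\begin{proof}
Suppose that $J_S(f)\leq\theta$ for all $S$ of size $j$, where $1\leq j\leq k$. Let $|R|=j-1$. Regard $D_Rf$ as a map from the coordinates outside $R$ to the functions on $\Sigma^R$. It is nonconstant along the $i$-th coordinate with probability $J_{R\cup\{i\}}(f)\leq\theta$. By Theorem \ref{thm.classical}, applied to unions of its level sets, it takes a single value $g_R$ outside a set of probability $C\theta n/\log n$. We have $D_Rg_R=g_R$, and $D_Rg_{R'}=0$ for the other sets $R'$ of size $j-1$. So $f-\sum_Rg_R$ satisfies $J_R\leq C\theta n/\log n$ for all these $R$. Start from $j=k$ and iterate. After $k$ steps, $f$ agrees with a sum of functions of fewer than $k$ variables outside a set of probability $\theta(Cn/\log n)^k$.
\end{proof}

The influences $I_S(Z)$ of a fiber come with no such lower order functions. This is why section \ref{three} passes from order $k$ to order one in a single step, through Lemma \ref{lem.pivotal}.

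\subsection{Open questions}

Our theorems produce one large member or fiber, whereas \eqref{eq.talagrand} applies to each boundary separately. For a cochain modulo two on the faces of the cube, let $I_S$ be the proportion of the faces parallel to $S$ which lie in its support. Is every $k$-cocycle $\beta$ the coboundary of a cochain $\alpha$ such that
\[
\sum_{|R|=k-1}I_R(\alpha)\leq C_k\sum_{|S|=k}\frac{I_S(\beta)}{1+\log(1/I_S(\beta))}\ ?
\]
For $k=1$ this is \eqref{eq.talagrand}. We have not been able to decide it for $k=2$.

The renormalization gives poor values of $c_k$, and the optimality in Proposition \ref{prop.sharp} is asserted only for fixed $k$. It would be interesting to know the right dependence on $k$. Finally, in Corollary \ref{cor.kkl}(iii) and Theorem \ref{thm.graph}, the bound at order $k$ is the $k$-th power of the bound at order one. We do not know whether such a lower bound holds for every permutation group.

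\end{document}
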